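\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\WWW}{\mathcal{W}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Bd}{\mathrm{Bd}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\gon}{\texttt{k-UNION-GON}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\parbox{0.95\textwidth}{#1}}\end{center}}

\begin{document}
\title{Learning Unions of Polygons without a Trusted Curator}
\author{Claude}
\date{Autonomous unpublished manuscript}
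\maketitle

\begin{abstract}
We determine the sample complexity of privately learning a union of polygons with $k$ edges when no party is trusted to store the sample. Up to $k^{o(1)}$ and logarithmic factors, it is $k^{3/2}/(\alpha\eps)$ in the pan-private and robust shuffle models and $k^3/(\alpha\eps)^2$ in the local model, compared with $k/(\alpha\eps)$ with a trusted curator. The lower bounds hold for noiseless labels and improper learners, and the upper bounds are attained in polynomial time.
\end{abstract}

\section{Introduction}

A private learner~\cite{KLNRS} receives random labeled examples and must find, with probability $1-\beta$, a hypothesis of error at most $\alpha$. It must also protect the people who supplied the examples, in the following sense.

\begin{definition}[\cite{DMNS}]
A randomized function $\AAA$ of a sample is $(\eps,\delta)$-\emph{differentially private} if $\Pr[\AAA(S)\in F]\le e^{\eps}\Pr[\AAA(S')\in F]+\delta$ for all events $F$, whenever $S'$ is obtained from $S$ by replacing one example.
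\end{definition}

Kaplan, Mansour, Matias and Stemmer~\cite{KMMS} gave an efficient private learner for unions of polygons with a total of $k$ edges over a $d\times d$ grid. It uses $\tilde O(\frac{1}{\alpha\eps}k\log d)$ examples. Linear dependence on $k$ is necessary even without privacy, and Dharangutte and Sanyal~\cite{DS} recently showed that private learning of convex $k$-gons already requires $\Omega(k\log^*(\sqrt d/k))$ examples.

The learner of~\cite{KMMS} needs a trusted curator, who keeps the raw sample and returns to it in every iteration. In their motivating application, mapping a flood or a fire from location reports, the curator holds the exact position of every user. There are three standard ways to avoid such a database. Users can randomize their own reports (the \emph{local} model), the reports can be anonymized in batches (the \emph{shuffle} model), or the server can read each report once and keep a memory that is safe to leak (the \emph{pan-private} model). In this work we ask whether the near-linear bound can be achieved in any of these models. We show that it cannot, and we find the correct exponent of $k$ in each.

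\subsection{Hiding a Single Strip and Existing Techniques}\label{sec:existing}

Lower bounds in these models usually come from a family of distributions $\{P_a\}$ that is close to a reference distribution $P_0$ with respect to every bounded statistic. Suppose that, for each such statistic, the expectations under $P_a$ and $P_0$ differ by at most $\Lambda$ in root mean square over $a$. Then detecting a random $P_a$ takes $\Omega(1/(\eps\Lambda)^2)$ users in the local model~\cite{DJW,DR,JMNR}. Cheu and Ullman~\cite{CU} proved the analogous bound $\Omega(1/(\eps\Lambda))$ in the other two models. They derived lower bounds for selection and for agnostic learning of parities, and Nissim and Yan~\cite{NY} treated noiseless parities in the shuffle model. These are problems over high-dimensional domains. For polygons we are not aware of any earlier bound with an exponent of $k$ larger than the one given by $k$ independently labeled points, which is $1$ in general and $2$ in the local model.

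Geometry suggests that the exponent should be larger. The unit square contains about $k^2$ essentially different strips of width $1/k$. Surround each strip by a somewhat wider \emph{band}, and subtract from the indicator of the strip its average over the band. The resulting functions are nearly orthogonal, so a bounded statistic has correlation only about $k^{-3/2}$ with a random one of them. A similar phenomenon underlies the discrepancy of halfplanes~\cite{Mat}, which Muthukrishnan and Nikolov~\cite{MN} used to determine the error of private halfplane counting on a public point set.

The difficulty is the subtraction. Suppose that the target is a union of strips, all but one of which are known. Every positive example outside the known strips then lies on the missing one. Counting these examples in a large region gives a signal of order $1/k$, rather than $k^{-3/2}$. To cancel this signal we would have to remove positive examples from the uncovered part of the band. With noiseless labels there are none to remove.

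\subsection{Our Results}

Our main contribution is a way to carry out this cancellation without label noise. We draw slightly more than $k$ random strips of width $1/k$, so that a typical point lies in about $J\approx\sqrt{\log k}$ strips and in many more bands. At each point we then add \emph{virtual} bands until the number of bands reaches a fixed total. Each virtual band covers the point with the same probability as a real one. A point yields a negative example if it is not covered at all, a positive example if it is covered at least $J$ times, and no example otherwise.

A new real band now replaces a virtual band at each of its points, and this is exactly the subtraction we need. Moreover, the number of real bands at a point is concentrated, so few virtual bands are required. They almost never cover a point $J$ times by themselves, and hence we can discard the mislabeled examples at a negligible cost. We obtain the following, where $\gon$ is the class of unions of simple polygons with at most $k$ edges in total.

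\begin{theorem}\label{thm:lower}
Let $k$ be sufficiently large, $d\ge k^3$, $\alpha\le1/128$ and $\eps\le1$. Every $(\eps,\delta)$-private $(\alpha,\frac13)$-PAC learner for $\gon$ over $\{0,\dots,d\}^2$ with sample size $n$ and $\delta\le1/n$ satisfies
\[
n\ge \frac{k^{3/2}}{\alpha\eps}\cdot2^{-O(\sqrt{\log k})}\quad\text{(pan-private or shuffle)},\qquad
n\ge \frac{k^{3}}{\alpha^2\eps^2}\cdot2^{-O(\sqrt{\log k})}\quad\text{(local)}.
\]
\end{theorem}

The theorem places no restriction on the running time or on the form of the hypothesis, and in the local model it allows arbitrary interaction. It also quantifies the remark in~\cite{KMMS} that statistical queries tend to give inefficient private learners. An algorithm making $Q$ queries of tolerance $\tau$ can be simulated, at constant $\eps$, with $O(Q\log Q/\tau^2)$ local users~\cite{KLNRS}. Hence learning $\gon$ requires $Q/\tau^2\ge k^{3-o(1)}$.

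We next show that both exponents are correct. The greedy learner of~\cite{KMMS} selects one triangle per iteration. We select $O(k)$ triangles at once, and estimate the quality of all remaining triangles from a few noisy histograms.

\begin{theorem}\label{thm:upper}
There are efficient $(\alpha,\beta)$-PAC learners for $\gon$ over $\{0,\dots,d\}^2$ with sample complexity\footnote{In our results $\tilde O$ hides factors polylogarithmic in $k,d,1/\alpha,1/\beta,1/\eps$ and, in the shuffle model, $1/\delta$.} $\tilde O(\frac{k^{3/2}}{\alpha\eps})$ in the pan-private and shuffle models, and $\tilde O(\frac{k^3}{\alpha^2\eps^2})$ in the local model. The pan-private and local learners have $\delta=0$.
\end{theorem}

Finally, Kaplan et al.\ note that their method extends to unions of simplices, in time exponential in the dimension. Without a curator the \emph{sample size} is already exponential.

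\begin{theorem}[informal]\label{thm:dim}
For unions of $k$ simplices in a fixed dimension $m\ge2$, Theorems~\ref{thm:lower} and~\ref{thm:upper} hold with the exponents $(m+1)/2$ and $m+1$ in place of $3/2$ and $3$.
\end{theorem}

\section{Preliminaries}

Let $X_d=\{0,\dots,d\}$. We identify a concept with the set of points that it labels $1$. A distribution $P$ on labeled examples is \emph{realizable} by a class $C$ if some concept in $C$ agrees with every example in its support. An $(\alpha,\beta)$-\emph{PAC learner} for $C$ receives $n$ independent examples from any realizable $P$, and with probability at least $1-\beta$ returns a Boolean function $h$ with $\Pr_{(x,y)\sim P}[h(x)\ne y]\le\alpha$. We write $\AAA(P)$ for the output distribution of a learner $\AAA$, and $P(\phi)$ for the expectation of $\phi$ under $P$. Throughout, $0<\eps\le1$ and $\log$ is in base $2$.

\subsection{Trust models}

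In all three models each of $n$ users holds one example.

\begin{definition}[Local model~\cite{KLNRS,JMNR}]
The users and a server, each with its own coins, write messages on a public board. A user may speak any number of times. The full transcript, which includes the output, must be $(\eps,\delta)$-differentially private.
\end{definition}

\begin{definition}[Pan-private model~\cite{DNPRY,AJM}]
The algorithm reads the examples once, in order, and updates its state after each one. For every $t$, the pair consisting of the state after $t$ examples and the final output must be $(\eps,\delta)$-differentially private.
\end{definition}

\begin{definition}[Shuffle model~\cite{CSUZZ,BCJM,CJMP}]
The users are divided in advance into batches, each of size at least $16\ln n$. For each batch in turn, the server chooses a randomizer based on its view so far. Each user in the batch applies it to her example to produce any number of messages, and the server receives the pooled multiset of messages. For every randomizer that may be chosen, the pooled messages of any set containing at least half of the batch must be $(\eps,\delta)$-differentially private.
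\end{definition}

With one batch this is the usual robust shuffle model. Some restriction on interaction is necessary here, since an honest majority of users who shuffle repeatedly can simulate a curator~\cite{BHNS}.

\subsection{Indistinguishability}

To treat the models together, put $\bar n=n$ in the pan-private and shuffle models and $\bar n=\sqrt n$ in the local model. The next lemma collects known arguments in the form we need. Its pan-private case is the hybrid argument of~\cite{CU}, its shuffle case adapts the reduction of~\cite{BCJM}, and its local case follows~\cite{DR,JMNR}.

\begin{lemma}\label{lem:indist}
Let $P_0$ and $\{P_a\}$ be distributions on a finite set of examples, all giving mass at least $3/4$ to the same example $\xi_0$, and let $a$ be random. Suppose that always $\|P_a-P_0\|_1\le\Delta\le2$, and that $\E_a(P_a(\phi)-P_0(\phi))^2\le\Lambda^2$ for every $\phi$ with values in $[-1,1]$. If $\AAA$ is $(\eps,\delta)$-private in one of the three models and $\delta\le1/n$, then
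\[
\E_a\|\AAA(P_a)-\AAA(P_0)\|_1=O\big(\bar n\eps\Lambda+\sqrt\Delta\big).
\]
\end{lemma}

\begin{proof}
First consider an $(\eps,\delta)$-differentially private function of a single example $\xi$, with output density $q^\xi$. Let $q_a$ and $q_0$ be its output densities when $\xi\sim P_a$ and $\xi\sim P_0$. Clipping $q^\xi$ pointwise to $[e^{-\eps}q_0,e^\eps q_0]$ changes it by at most $2\delta$ in $L_1$. The clipped density at an outcome $\omega$ has the form $(1+2\eps\phi_\omega(\xi))q_0(\omega)$ with $|\phi_\omega|\le1$. Hence $q_a-q_0=g_aq_0+r_a$, where
\[
g_a(\omega)=2\eps\big(P_a(\phi_\omega)-P_0(\phi_\omega)\big)\qquad\text{and}\qquad\|r_a\|_1\le2\delta\Delta .
\]
Write $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. The integrand of $H^2(q_a,q_0)$ is at most both $(q_a-q_0)^2/q_0$ and $|q_a-q_0|$. Using the first bound where $|r_a|<|g_a|q_0$ and the second elsewhere, it is at most $4g_a^2q_0+2|r_a|$. Therefore
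\begin{equation}\label{eq:one}
\E_a\|q_a-q_0\|_1\le2\eps\Lambda+2\delta\Delta,\qquad
\E_aH^2(q_a,q_0)\le16\eps^2\Lambda^2+4\delta\Delta .
\end{equation}

\paragraph{Case (a): pan-private.} In hybrid $t$, the first $t$ examples come from $P_0$ and the others from $P_a$. Let $q^\xi$ describe the state after $t-1$ examples from $P_0$ followed by $\xi$. This function of $\xi$ is private and does not depend on $a$. Hybrids $t-1$ and $t$ apply the same continuation to $q_a$ and $q_0$. Summing~\eqref{eq:one} over $t$ gives the bound $2n\eps\Lambda+2\Delta$.

\paragraph{Case (b): shuffle.} Generate each example as follows. With probability $3/4$ the user is \emph{idle} and holds $\xi_0$. Otherwise she draws from the residual distribution. The residual distributions satisfy the two assumed bounds with $4\Delta$ and $4\Lambda$. Condition on the set of idle users, whose law does not depend on $a$.

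Suppose that at least half of every batch is idle. Process the idle users of each batch first, and regard the server's view together with the messages pooled so far as a state. The state just after a non-idle user is processed is a private function of her example. So the argument of Case~(a), applied to the non-idle users, gives $8n\eps\Lambda+8\Delta$. By Hoeffding's inequality, a batch of size $b$ has fewer than $b/2$ idle users with probability at most $e^{-b/8}\le n^{-2}$. Thus the supposition fails with probability at most $1/n$, and in that event the distance is still at most $4n\Delta$.

\paragraph{Case (c): local.} Let $\Pi_a$ and $\Pi_0$ be the transcript distributions under $P_a$ and $P_0$. Let $\Pi_{a,j}$ be the transcript distribution when user $j$ draws from $P_a$ and all others from $P_0$. Every board protocol satisfies $H^2(\Pi_a,\Pi_0)\le O(1)\sum_jH^2(\Pi_{a,j},\Pi_0)$; see~\cite[Lemma 2]{BGMNW}, which is based on~\cite{Jay}. Applying~\eqref{eq:one} to each term gives $\E_aH^2(\Pi_a,\Pi_0)=O(n\eps^2\Lambda^2+\Delta)$. Now use $\|\Pi_a-\Pi_0\|_1\le2H(\Pi_a,\Pi_0)$ and Jensen's inequality.
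\end{proof}

\section{A Generic Lower Bound via Padding}\label{sec:generic}

This section proves a lower bound for unions of sets from any family with the following three properties. Expectations over $p$ are taken under the uniform distribution on a finite set $X$.

\begin{definition}\label{def:system}
A $(K,L,\lambda)$-\emph{strip system} on $X$ is a distribution over pairs $A\subseteq B\subseteq X$, called a \emph{strip} and its \emph{band}, such that:
\begin{enumerate}
\item Every band has size $\frac LK|X|$.
\item Every point lies in $A$ with probability $1/K$, and in $B$ with probability $L/K$.
\item The function $\psi=\1_A-\frac1L\1_B$ satisfies $\E_{A,B}\big(\E_p[f(p)\psi(p)]\big)^2\le\lambda^2$ for all $f:X\to[-1,1]$.
\end{enumerate}
\end{definition}

Fix a constant $c\ge1$, let $K$ be a sufficiently large integer, and set
\begin{equation}\label{eq:params}
J=\big\lceil\sqrt{2c\log K}\,\big\rceil,\quad L=16^J,\quad \Gamma=8^J,\quad M=JL+\Gamma,\quad W=4^{J+1},\quad s=JK.
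\end{equation}
Note that $JLW=2^{O(J)}=K^{o(1)}$. Throughout the section we fix a $(K,L,\lambda)$-strip system with $|X|\le K^c$ and $\lambda\ge K^{-c}$, and an extra point $\bot\notin X$.

For a list $v$ of pairs, let $a_v(p)$ and $b_v(p)$ count the strips and the bands of $v$ that contain $p$. The \emph{padded count} at $p$ is the random variable
\[
Z_v(p)=a_v(p)+\Bin\big(\max\{M-b_v(p),0\},\,1/L\big).
\]
The trials of this binomial are the virtual bands. Let $\pi^+=\Pr[\Bin(M,1/L)\ge J]$ and $\pi^-=\Pr[\Bin(M,1/L)=0]$. We have $J\le M/L\le J+1$. The median of a binomial is at least the floor of its mean, so $\pi^+\ge1/2$. Also $\pi^-\ge4^{-M/L}\ge1/W$. Define weights with values in $[0,W]$ by
\[
w_v^+(p)=\1\{a_v(p)\ge1\}\cdot\frac{\Pr[Z_v(p)\ge J]}{\pi^+},\qquad
w_v^-(p)=\frac{\Pr[Z_v(p)=0]}{\pi^-},
\]
where the probabilities are over the virtual trials only.

The hard distribution $P_v$ gives mass $8\alpha w_v^+(p)/|X|$ to $(p,1)$, mass $8\alpha w_v^-(p)/|X|$ to $(p,0)$, and the remaining mass to $(\bot,0)$. If $\E_pw_v^+$ or $\E_pw_v^-$ exceeds $2$, we instead put all the mass on $(\bot,0)$. For $\alpha\le1/128$ this example always has mass at least $3/4$. Since $w_v^+$ vanishes outside the strips and $w_v^-$ vanishes inside them, the union of the strips of $v$ has error zero under $P_v$.

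The indicator in $w^+_v$ has very little effect. It matters only when all of the $J$ required successes are virtual. If $b_v(p)\ge JL-\Gamma$, then there are at most $2\Gamma$ virtual trials, and so
\begin{equation}\label{eq:leak}
\Big|w_v^+(p)-\frac{\Pr[Z_v(p)\ge J]}{\pi^+}\Big|\le2\Big(\frac{2\Gamma}L\Big)^J=2\cdot2^{J-J^2}\le2K^{-c}.
\end{equation}

Call $v$ \emph{typical} if $|b_v(p)-JL|\le\Gamma-1$ for all $p$, and both $\E_pw_v^+$ and $\E_pw_v^-$ lie in $[\frac78,\frac98]$.

\begin{claim}\label{claim:typical}
Let $v$ consist of $s$ or $s-1$ independent pairs. Then $\E_vw_v^\pm(p)=1+o(1)$ uniformly in $p$, and $v$ is typical except with probability $O(1/K)$.
\end{claim}

\begin{proof}
The count $b_v(p)$ is binomial with mean in $[JL-1,JL]$. By the Chernoff bound, it deviates from $JL$ by more than $\Gamma-1$ with probability at most
\[
2\exp\big(-\Gamma^2/(12JL)\big)=2\exp\big(-4^J/(12J)\big)=K^{-\omega(1)}.
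\]
This allows a union bound over $X$. Given $b_v(p)=b$, the count $a_v(p)$ is distributed as $\Bin(b,1/L)$. So for every $b\le M$ the conditional law of $Z_v(p)$, over both $v$ and the virtual trials, is $\Bin(M,1/L)$. Together with~\eqref{eq:leak}, this gives $\E_vw_v^\pm(p)=1+o(1)$.

Replacing one pair changes the weights only inside two bands, and so changes $\E_pw_v^\pm$ by at most $2LW/K$. As $s(2LW/K)^2=K^{-1+o(1)}$, McDiarmid's inequality shows that these averages leave $[\frac78,\frac98]$ with probability at most $\exp(-K^{1-o(1)})$.
\end{proof}

The next claim is the reason for the padding. It says that a strip remains hidden even from a statistic that depends on all the other strips.

\begin{claim}\label{claim:hide}
Fix a typical list $u$, and obtain $v$ by adding a random pair $(A,B)$ to it. Then always $\|P_v-P_u\|_1\le LW/K$, and every $\phi$ with values in $[-1,1]$ satisfies
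\[
\E_{A,B}\big(P_v(\phi)-P_u(\phi)\big)^2=O\big((\alpha W\lambda)^2\big).
\]
\end{claim}

\begin{proof}
The weights change only in $B$. Hence $\E_pw_v^\pm\le\frac98+LW/K\le2$, so both $P_u$ and $P_v$ are given by their weights, and $\|P_v-P_u\|_1\le32\alpha LW/K\le LW/K$.

Fix $p$. Since $b_u(p)\le M-1$, the count $Z_u(p)$ includes at least one virtual trial. Let $Y(p)$ be this count with one virtual trial omitted. Its law depends only on $u$. Both $Z_u(p)$ and $Z_v(p)$ are distributed as $Y(p)$ plus an independent bit. For $Z_u(p)$ the bit has mean $1/L$. For $Z_v(p)$ it has mean $1$ if $p\in A$, mean $0$ if $p\in B\setminus A$, and mean $1/L$ if $p\notin B$. In all three cases this mean equals $1/L+\psi(p)$. Therefore
\begin{align*}
\Pr[Z_v(p)\ge J]-\Pr[Z_u(p)\ge J]&=\psi(p)\Pr[Y(p)=J-1],\\
\Pr[Z_v(p)=0]-\Pr[Z_u(p)=0]&=-\psi(p)\Pr[Y(p)=0].
\end{align*}
Inequality~\eqref{eq:leak} applies to both lists. We conclude that $P_v(\phi)-P_u(\phi)=8\alpha\,\E_p[f(p)\psi(p)]+O(\alpha K^{-c})$, where
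\[
f(p)=\big(\phi(p,1)-\phi(\bot,0)\big)\frac{\Pr[Y(p)=J-1]}{\pi^+}-\big(\phi(p,0)-\phi(\bot,0)\big)\frac{\Pr[Y(p)=0]}{\pi^-}.
\]
This function does not depend on $(A,B)$, and $|f|\le4W$. The claim follows from the third property of a strip system and from $\lambda\ge K^{-c}$.
\end{proof}

An accurate hypothesis must depend noticeably on a typical strip, while Claim~\ref{claim:hide} and Lemma~\ref{lem:indist} limit this dependence. Comparing the two gives the following theorem.

\begin{theorem}\label{thm:generic}
In the setting above, let $C$ be a class over a domain containing $X\cup\{\bot\}$, such that every union of $JK$ strips is the restriction of some concept to $X\cup\{\bot\}$. Let $\AAA$ be an $(\alpha,\frac13)$-PAC learner for $C$ that is $(\eps,\delta)$-private in one of the three models, where $\alpha\le1/128$ and $\delta\le1/n$. Then $\bar n\ge2^{-O(J)}/(\alpha\eps\lambda)$.
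\end{theorem}

\begin{proof}
Let $v$ and $v'$ be independent lists of $s$ independent pairs, and let $h\sim\AAA(P_v)$. Define
\[
\adv(h,v)=\E_p\big[h(p)\,(w_v^+(p)-w_v^-(p))\big].
\]
For typical $v$, the error of $h$ under $P_v$ is at least $8\alpha(\E_pw_v^+-\adv(h,v))$. So $\adv(h,v)\ge3/4$ with probability at least $2/3$, and $\adv(h,v)\ge-9/8$ always. Atypical lists contribute $O(W/K)$ in absolute value, and thus $\E\,\adv(h,v)\ge\frac18-o(1)$. On the other hand, $h$ is independent of $v'$, so Claim~\ref{claim:typical} gives $\E\,\adv(h,v')=o(1)$.

Let $v^i=(v'_1,\dots,v'_i,v_{i+1},\dots,v_s)$ and $D_i(h)=\adv(h,v^{i-1})-\adv(h,v^i)$. We have shown that
\begin{equation}\label{eq:sum}
\sum_{i=1}^s\E D_i(h)\ge\tfrac18-o(1).
\end{equation}
The weights of $v^{i-1}$ and $v^i$ agree outside two bands, so $|D_i|\le4LW/K$ for every hypothesis.

Let $v_{-i}$ be $v$ without its $i$th pair, and let $h'\sim\AAA(P_{v_{-i}})$. Exchanging $v_i$ and $v'_i$ preserves the joint law of $(v,v',h')$ and reverses the sign of $D_i(h')$. Hence $\E D_i(h')=0$, and
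\[
\E D_i(h)\le\frac{4LW}K\,\E_v\|\AAA(P_v)-\AAA(P_{v_{-i}})\|_1
\le\frac{4LW}K\cdot O\Big(\bar n\eps\alpha W\lambda+\sqrt{LW/K}\Big).
\]
For the last step we condition on $v_{-i}$. If it is typical we apply Lemma~\ref{lem:indist} with the bounds of Claim~\ref{claim:hide}, and it is atypical with probability $O(1/K)$. Summing over the $s=JK$ indices and using~\eqref{eq:sum}, we get
\[
\tfrac18-o(1)\le O\big(JLW^2\cdot\bar n\eps\alpha\lambda\big)+K^{-1/2+o(1)},
\]
which proves the theorem.
\end{proof}

\section{Strips in the Plane}\label{sec:plane}

We now construct a strip system whose strips are unions of three parallelograms. Take the parameters in~\eqref{eq:params} with $c=5$. Let $q=K^2$, $D=qK$ and $X=\{0,\dots,q-1\}\times\{0,\dots,D-1\}$. Choose a slope $\theta\in\{0,\dots,K-1\}$ and an offset $z\in\{0,\dots,D-1\}$, uniformly and independently, and put
\[
A=\{(x,y):(y-\theta x-z)\bmod D<q\},\qquad B=\{(x,y):(y-\theta x-z)\bmod D<Lq\}.
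\]
The first two properties in Definition~\ref{def:system} are immediate. For the third, write $\psi(x,y)=\chi(y-\theta x-z)$, where $\chi=\1_{[0,q)}-\frac1L\1_{[0,Lq)}$ is a function on $\mathbb Z_D$. Let $e(x)=e^{2\pi ix}$ and $\hat\chi(t)=\E_y[\chi(y)e(-ty/D)]$, for integers $-D/2<t\le D/2$.

\begin{observation}\label{obs:fourier}
We have $\hat\chi(0)=0$, and $|\hat\chi(t)|\le\min\{1/|t|,\ 4\pi L|t|/K^2\}$ for $t\ne0$.
\end{observation}

\begin{proof}
The $t$th coefficient of the indicator of an interval has absolute value at most $1/(D|\sin(\pi t/D)|)\le1/(2|t|)$, which gives the first bound. Since $\chi$ has mean zero, $\hat\chi(t)=\E_y[\chi(y)(e(-ty/D)-1)]$. The second bound follows because $\E|\chi|\le2/K$, and $|e(-ty/D)-1|\le2\pi|t|L/K$ on the support of $\chi$.
\end{proof}

We use the large sieve inequality~\cite{MV}: if the reals $\xi_1,\xi_2,\dots$ are pairwise at distance at least $\eta$ modulo $1$, then every complex function $g$ satisfies
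\[
\sum_j\Big|\sum_{x=0}^{q-1}g(x)e(\xi_jx)\Big|^2\le\Big(q+\frac1\eta\Big)\sum_{x=0}^{q-1}|g(x)|^2 .
\]
For $1\le|t|\le q$, the $K$ numbers $-t\theta/D$ are $|t|/D$ apart modulo $1$. For larger $|t|$ we use Cauchy--Schwarz instead. This gives
\begin{equation}\label{eq:sieve}
\E_\theta\big|\E_x[g(x)e(-t\theta x/D)]\big|^2\le\mu_t\,\E_x|g(x)|^2,\qquad
\mu_t=\begin{cases}\frac1K+\frac1{|t|}&1\le|t|\le q,\\ 1&|t|>q.\end{cases}
\end{equation}

\begin{claim}\label{claim:plane}
The pairs $(A,B)$ form a $(K,L,18LK^{-3/2})$-strip system.
\end{claim}

\begin{proof}
Let $f:X\to[-1,1]$, and put $f_t(x)=\E_y[f(x,y)e(ty/D)]$. Expanding $\chi$ in its Fourier series,
\[
\E_p[f\psi]=\sum_{t\ne0}\hat\chi(t)\,e(-tz/D)\,\E_x[f_t(x)e(-t\theta x/D)].
\]
Apply Parseval's identity in $z$, then~\eqref{eq:sieve}, and then $\sum_t\E_x|f_t(x)|^2=\E_pf^2\le1$. We get
\begin{equation}\label{eq:max}
\E_{\theta,z}\big(\E_p[f\psi]\big)^2\le\sum_{t\neq0}|\hat\chi(t)|^2\mu_t\,\E_x|f_t(x)|^2\le\max_{t\ne0}|\hat\chi(t)|^2\mu_t .
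\end{equation}
By Observation~\ref{obs:fourier}, the product $|\hat\chi(t)|^2\mu_t$ is at most $32\pi^2L^2/K^3$ for $|t|\le K$, at most $2/K^3$ for $K<|t|\le q$, and at most $1/K^4$ for $|t|>q$.
\end{proof}

Combining Claim~\ref{claim:plane} with Theorem~\ref{thm:generic} gives our main lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On $X$ we have $-2D<y-\theta x-z<D$. Hence a strip is the restriction to $X$ of the union of the three parallelograms
\[
\{0\le x\le q-1,\ \ jD\le y-\theta x-z\le jD+q-1\},\qquad j\in\{-2,-1,0\}.
\]
None of them contains $\bot=(q,0)$. Let $K$ be the largest integer with $12JK\le k$, so that $K=\Theta(k/\sqrt{\log k})$. Then $X\cup\{\bot\}\subseteq X_d^2$, and every union of $JK$ strips is the restriction of a concept in $\gon$. Theorem~\ref{thm:generic} gives $\bar n\ge k^{3/2}2^{-O(\sqrt{\log k})}/(\alpha\eps)$.
\end{proof}

\section{A Matching Learner via Histograms}\label{sec:learner}

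Every concept in $\gon$ is a union of at most $k$ triangles. We describe the learner for unions of $k$ simplices over $X_d^m$, for any fixed $m\ge2$. Hidden constants and exponents may depend on $m$. As in~\cite{KMMS}, we allow exact arithmetic and sampling of uniform reals.

A \emph{candidate} is a tuple of $m+1$ affine functions on $\R^m$ with coefficients in $[-1,1]$. It represents the set on which all of them are nonnegative. Let $\Omega$ be the set of candidates, with Lebesgue measure $\vol$ normalized so that $\vol(\Omega)=1$. We discard the null set of candidates in which some function is constant or vanishes at a grid point.

\begin{observation}\label{obs:kappa}
There is $\kappa=(2d)^{-O(1)}$ such that, for every simplex, the candidates that agree with it on $X_d^m$ have volume at least $\kappa$.
\end{observation}

\begin{proof}
Fix one of its halfspaces. Require an affine function to be at least $1$ on the grid points in the halfspace, and at most $-1$ on the other grid points. This linear system is feasible, and by Cramer's rule it has a solution with coefficients bounded by $U=(m+1)!\,d^m$. Changing each coefficient by less than $1/((m+1)d)$ preserves all signs on the grid. Now divide by $2U$.
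\end{proof}

\subsection{Estimating the mass of most candidates}

The learner accesses the data only through the following standard primitive. For a collection $\mathcal B$ of disjoint bins, $P(\mathcal B)$ is their total mass and $\hat P(\mathcal B)$ is the sum of their estimates.

\begin{lemma}\label{lem:hist}
Let $0<\sigma,\zeta<1/2$. In each model there is a private one-round protocol that, given disjoint bins of examples, publishes an estimate for each bin. Every fixed collection $\mathcal B$ of bins satisfies $|\hat P(\mathcal B)-P(\mathcal B)|\le P(\mathcal B)/2+\sigma\sqrt{|\mathcal B|}$ with probability at least $1-\zeta$. The number of users $n_0$ is $O(\frac{\log(1/\zeta)}{\sigma\eps})$ in the pan-private model, the square of this in the local model, and $O(\frac{\log(1/\zeta)\sqrt{\log(2/\delta)}}{\sigma\eps})$ in the shuffle model.
\end{lemma}

\begin{proof}
The pan-private algorithm keeps a counter for each bin, and adds Laplace noise of scale $2/\eps$ to it at the beginning and again at the end~\cite{DNPRY}. The first noise protects the examples read before the state is exposed, and the second protects the later ones. In the local model each user adds such noise to every coordinate of the indicator vector of her bin.

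In the shuffle model each user sends the name of her bin, if any, together with an independent Poisson number of copies of every name, of mean $2\tau/n_0$. Any half of the users add Poisson noise of mean at least $\tau$ to each count. This is $(\eps,\delta)$-differentially private for a suitable $\tau=O(\log(2/\delta)/\eps^2)$~\cite{GKMP}.

In each case we subtract the mean of the noise and divide by $n_0$. By the Chernoff bound, the sampling error for $\mathcal B$ is at most $P(\mathcal B)/2+O(\log(1/\zeta)/n_0)$. By Bernstein's inequality, the total noise in the counts of $\mathcal B$ is at most $O(\log(1/\zeta))$ times its standard deviation. That deviation is $O(\sqrt{|\mathcal B|}/\eps)$, $O(\sqrt{n_0|\mathcal B|}/\eps)$ and $O(\sqrt{\tau|\mathcal B|})$ in the pan-private, local and shuffle models, respectively.
\end{proof}

The bins will be the cells of a hierarchical cutting.

\begin{theorem}[Chazelle~\cite{Cha}]\label{thm:cutting}
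There is a constant $\rho\ge2$ with the following property. Given $N$ hyperplanes in $\R^m$ and $1<r\le N$, one can compute in polynomial time a tree of depth $\ell=\lceil\log_\rho r\rceil$ whose nodes are (possibly unbounded) simplices. The root is $\R^m$, and the children of a node subdivide it. At depth $j$ there are $O(\rho^{jm})$ nodes, and the interior of each meets at most $N/\rho^j$ of the hyperplanes.
\end{theorem}

A partition adapted to the data would itself have to be computed privately. We adapt the partition to a public set of candidates instead. This gives valid bounds on the mass of every candidate, and tight bounds for most of them, whatever the distribution of the data.

\algbox{\textbf{Algorithm \texttt{Bracket}}

\smallskip
\textbf{Input:} A set $\WWW\subseteq\Omega$ of positive volume, a set $F$ of labeled examples, a bound $u\in(0,1]$, and parameters $\gamma,\zeta$.
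\begin{enumerate}
\item Let $r=\lceil C_0/\gamma\rceil$ for a large constant $C_0$. Draw $\Theta(r^2\log(1/\zeta))$ independent hyperplanes, each a random bounding hyperplane of a uniform $T\in\WWW$. Build the tree of Theorem~\ref{thm:cutting}, and intersect each node with $[0,d]^m$. Route every grid point from the root to a leaf that contains it, breaking ties in a fixed order.
\item For each depth, run Lemma~\ref{lem:hist} on fresh users with $\sigma=u/((\ell+1)r^{(m+1)/2})$ and failure probability $\zeta/r^{O(1)}$. The bin of a node consists of the examples in $F$ that are routed through it.
\item A candidate $T$ \emph{crosses} a node if one of its affine functions takes both positive and negative values on the node. Let $\In(T)$ be the set of maximal uncrossed nodes that are contained in $T$, and let $\Bd(T)$ be the set of crossed leaves.
\item With $\eta(T)=\sigma(\ell+1)\sqrt{|\In(T)|+|\Bd(T)|}$, return the functions
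\[
\lo(T)=\tfrac23\big(\hat P(\In(T))-\eta(T)\big),\qquad \hi(T)=2\big(\hat P(\In(T)\cup\Bd(T))+\eta(T)\big).
\]
\end{enumerate}}

\begin{claim}\label{claim:bracket}
Suppose that $P(F)\le u$, and let $\nu(T)$ be the mass of the examples in $F$ whose point lies in $T$. With probability at least $1-\zeta$:
\begin{enumerate}
\item $\lo(T)\le\nu(T)\le\hi(T)$ for every $T\in\Omega$.
\item $\hi(T)\le9\,\lo(T)+\gamma u$ for at least a $7/8$ fraction of $\WWW$. We call such candidates \emph{sharp}.
\end{enumerate}
\end{claim}

\begin{proof}
No bounding hyperplane contains a grid point. So an uncrossed node is either contained in $T$ or contains no grid point of $T$, and its descendants are uncrossed as well. Thus the bins of $\In(T)\cup\Bd(T)$ are disjoint, and their masses $x=P(\In(T))$ and $y=P(\Bd(T))$ satisfy $x\le\nu(T)\le x+y$.

The two collections are determined by the signs of the affine functions of $T$ at the $O(r^m)$ vertices of the nodes, so there are $r^{O(1)}$ possibilities for them. Apply Lemma~\ref{lem:hist} at each depth with a union bound. With probability $1-\zeta/2$, for every $T$, the two estimates in Step~4 are within $x/2+\eta$ of $x$ and within $(x+y)/2+\eta$ of $x+y$. This gives the first item. It also gives $x\le3\,\lo+4\eta$ and $\hi\le3(x+y)+4\eta$, and hence
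\[
\hi(T)\le9\,\lo(T)+3y+16\eta(T).
\]

The sets of hyperplanes that meet the interior of a simplex form a range space of constant VC dimension. So with probability $1-\zeta/2$ the sample in Step~1 estimates the probabilities of all these sets to within $1/r$. In that case, a uniform $T\in\WWW$ crosses any given node of depth $j$ with probability at most $(m+1)(\rho^{-j}+1/r)=O(\rho^{-j})$. It follows that $\E_Ty=O(u/r)$. Every node in $\In(T)\cup\Bd(T)$ other than the root has a crossed parent, so
\[
\E_T\big(|\In(T)|+|\Bd(T)|\big)\le1+\sum_{j=1}^\ell O\big(\rho^{jm}\rho^{-j}\big)=O(r^{m-1}).
\]
By Jensen's inequality, $\E_T\eta(T)=O(u/r)$. For large enough $C_0$, Markov's inequality now gives the second item.
\end{proof}

\subsection{Covering in batches}

The inner loop of the learner adds a random batch of candidates to the cover, and then discards the candidates that are no longer useful. This is the sample-and-prune idea of Kumar et al.~\cite{KMVV}, with \texttt{Bracket} supplying the tests. The two outer loops repeatedly halve the masses that we measure, which keeps $\gamma$ independent of $\alpha$ up to logarithms.

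\algbox{\textbf{Algorithm \texttt{BatchCoverLearner}}

\smallskip
\textbf{Settings:} $I=\lceil\log\frac2\alpha\rceil$, $I'=\lceil\log\frac{2I}\alpha\rceil$, $R=\lceil\log\frac{2II'}{\beta\kappa}\rceil$, $\gamma=\frac1{160kI'R}$ and $\zeta=\frac\beta{4II'R}$.

\smallskip
Let $H_0=X_d^m$. For $i=1$ to $I$:
\begin{enumerate}
\item Set $G=\emptyset$.
\item For $j=1$ to $I'$ run the following \emph{phase}. Set $\WWW=\Omega$, and repeat $R$ times, stopping early if $\vol(\WWW)=0$:
\begin{enumerate}
\item Get $\lo^-,\hi^-$ from \texttt{Bracket} on $\WWW$, the negative examples in $H_{i-1}$, and the bound $u^-=2^{1-i}$.
\item Draw $80k$ independent uniform candidates from $\WWW$. Add to the union $G$ those that are \emph{admissible}, meaning that $\hi^-(T)\le\gamma u^-$.
\item Get $\lo^+,\hi^+$ from \texttt{Bracket} on $\WWW$, the positive examples outside $G$, and the bound $u^+=2^{1-j}$.
\item Delete from $\WWW$ every $T$ with $\lo^-(T)>0$ or $\hi^+(T)\le u^+/(2k)$.
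\end{enumerate}
\item Set $H_i=H_{i-1}\cap G$.
\end{enumerate}
Return $H_I$.}

\begin{claim}\label{claim:utility}
If $P$ is realizable by a union of $k$ simplices, then $H_I$ has error at most $\alpha$ with probability at least $1-\beta$.
\end{claim}

\begin{proof}
Say that the execution is \emph{clean} as long as every call to \texttt{Bracket} satisfies both items of Claim~\ref{claim:bracket} and every phase ends with $\vol(\WWW)<\kappa$. We first show that in a clean execution the bounds $u^-$ and $u^+$ remain valid.

The set $G$ is a union of at most $80kI'R$ admissible candidates. So the negative mass in $H_i$ is at most $80kI'R\cdot\gamma u^-=2^{-i}$. Next, consider a simplex $T^*$ of the target. By Observation~\ref{obs:kappa}, each phase deletes some candidate that agrees with $T^*$ on the grid. That candidate has no negative mass, so $\lo^-\le0$, and it must have been deleted by the second rule. Hence at the end of phase $j$ the positive mass in $T^*\setminus G$ is at most $u^+/(2k)$. Summing over the target, the positive mass outside $G$ is at most $2^{-j}$. Thus the bounds remain valid, and a clean execution has final error at most $2^{-I}+I2^{-I'}\le\alpha$.

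Now consider one repetition in which both calls succeed, and let $\nu^+(T)$ be the positive mass in $T\setminus G$ after Step~(b). Suppose that $T$ is sharp in both calls and is not deleted. Since $\lo^-(T)\le0$, it is admissible. Also $u^+/(2k)<\hi^+(T)\le9\nu^+(T)+\gamma u^+$, and so $\nu^+(T)\ge u^+/(20k)$.

Few candidates have these two properties. Condition on the execution up to the end of Step~(a), and draw a uniform $T\in\WWW$ in addition to the $80k$ candidates of Step~(b). For each admissible candidate among these $80k+1$, consider the previously uncovered positive examples that it alone covers among the admissible ones. These sets are disjoint and have total mass at most $u^+$. By symmetry,
\[
\E\big[\1\{T\text{ is admissible}\}\cdot\nu^+(T)\big]\le\frac{u^+}{80k+1}.
\]
So $T$ has both properties with probability at most $1/4$. Adding the two fractions of $1/8$ that may not be sharp, we see that $\vol(\WWW)\cdot\1\{\text{the execution is clean}\}$ at least halves in expectation in each repetition.

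Consequently, the execution first becomes unclean at the end of a given phase with probability at most $2^{-R}/\kappa\le\beta/(2II')$. It first becomes unclean at a given call with probability at most $\zeta$. There are $II'$ phases and at most $2II'R$ calls, so the total probability is at most $\beta$.
\end{proof}

Combining Lemma~\ref{lem:hist} with Claim~\ref{claim:utility} gives the following, whose case $m=2$ is Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:upperm}
\texttt{BatchCoverLearner} is an efficient private $(\alpha,\beta)$-PAC learner for unions of $k$ simplices over $X_d^m$ in each of the three models, with $\bar n=\tilde O\big(k^{(m+1)/2}/(\alpha\eps)\big)$.
\end{theorem}

\begin{proof}
Each user takes part in one histogram. Everything else that the server stores or computes depends only on published histograms and on its own coins. Privacy therefore follows from Lemma~\ref{lem:hist}, with $\delta=0$ in the pan-private and local models.

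There are at most $2II'R(\ell+1)$ histograms, a polylogarithmic number. In each of them $r=\tilde O(k)$ and $u\ge2^{-I'}$, so $1/\sigma=\tilde O(k^{(m+1)/2}/\alpha)$. We allot the same number of users to every histogram, increased by a logarithmic factor if needed to meet the minimum batch size.

For the running time we use duality, as in~\cite{KMMS}. Whether a candidate has been deleted depends only on the signs of its affine functions at the vertices of the nodes built so far. These polynomially many vertices define a hyperplane arrangement in $[-1,1]^{m+1}$ with polynomially many cells. Up to a null set, $\WWW$ is a union of products of $m+1$ such cells. We can list these products, triangulate the cells to compute their volumes, and sample uniformly from $\WWW$, all in polynomial time.
\end{proof}

\section{Extension to Higher Dimensions}

It remains to match Theorem~\ref{thm:upperm} for every fixed $m$. There are now $K^{m-1}$ slopes, and the large sieve loses more at low frequencies. We compensate by splitting each strip into thin slabs, arranged as in Prouhet's classical solution of the Tarry--Escott problem, so that $\hat\chi$ vanishes to a higher order at zero.

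\begin{theorem}\label{thm:lowerm}
Fix $m\ge2$. Let $k$ be sufficiently large, $d\ge k^{m+1}$, $\alpha\le1/128$ and $\delta\le1/n$. In each of the three models, every $(\eps,\delta)$-private $(\alpha,\frac13)$-PAC learner for unions of $k$ simplices over $X_d^m$ has $\bar n\ge k^{(m+1)/2}\,2^{-O(\sqrt{\log k})}/(\alpha\eps)$.
\end{theorem}

\begin{proof}
Let $K$ be a power of two, and use~\eqref{eq:params} with $c=m^2+1$. Let $q=K^m$, $D=qK$ and $X=\{0,\dots,q-1\}^{m-1}\times\{0,\dots,D-1\}$. Divide $[0,Lq)$ into $L^{m-1}$ intervals of the integer length $w=q/L^{m-2}$, numbered from $0$. Let $S$ be the union of the intervals whose number has base-$L$ digit sum divisible by $L$. Then $S$ contains $q$ integers.

For uniform $\theta\in\{0,\dots,K-1\}^{m-1}$ and $z\in\{0,\dots,D-1\}$, let $A$ and $B$ consist of the points for which $(y-\langle\theta,x\rangle-z)\bmod D$ lies in $S$ and in $[0,Lq)$, respectively. The first two properties of a strip system hold as before. Now $\chi=\1_S-\frac1L\1_{[0,Lq)}$, which has mean zero. Applying~\eqref{eq:sieve} to each of the $m-1$ coordinates of $x$ in turn, the derivation of~\eqref{eq:max} gives
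\[
\E_{\theta,z}\big(\E_p[f\psi]\big)^2\le\max_{t\ne0}|\hat\chi(t)|^2\mu_t^{m-1}.
\]

Summing over the intervals shows that $|\hat\chi(t)|\le L^{m-1}/|t|$. For a second bound, put $\omega=e(-tw/D)$ and express the divisibility condition by roots of unity:
\[
\hat\chi(t)=\widehat{\1_{[0,w)}}(t)\cdot\frac1L\sum_{a=1}^{L-1}\ \prod_{j=0}^{m-2}\ \sum_{b=0}^{L-1}e(ab/L)\,\omega^{bL^j}.
\]
The first factor has absolute value at most $w/D\le1/K$. Since $\sum_be(ab/L)=0$, each innermost sum has absolute value at most $\sum_b|\omega^{bL^j}-1|\le2\pi L^2|t|/K$. Hence
\[
|\hat\chi(t)|\le\frac1K\Big(\frac{2\pi L^2|t|}K\Big)^{m-1}.
\]
For $|t|\le K$ we use this second bound and $\mu_t\le2/|t|$. For $K<|t|\le q$ we use the first bound and $\mu_t\le2/K$. For $|t|>q$ we use the first bound and $q^{-2}\le K^{-(m+1)}$. In all three ranges $|\hat\chi(t)|^2\mu_t^{m-1}\le L^{O(m)}K^{-(m+1)}$. So we have a strip system with $\lambda=L^{O(m)}K^{-(m+1)/2}$.

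On $X$ we have $-mD<y-\langle\theta,x\rangle-z<D$. A strip is therefore the restriction of a union of $(m+1)L^{m-2}$ parallelepipeds, none of which contains $\bot=(q,0,\dots,0)$. Each parallelepiped is a union of $m!$ simplices. Let $K$ be the largest power of two with $(m+1)!\,L^{m-2}JK\le k$. Then $K=k\,2^{-O(\sqrt{\log k})}$ and $X\cup\{\bot\}\subseteq X_d^m$, and Theorem~\ref{thm:generic} completes the proof.
\end{proof}

Theorems~\ref{thm:upperm} and~\ref{thm:lowerm} together give Theorem~\ref{thm:dim}.

\section{Conclusion and Future Work}

The near-linear sample complexity of~\cite{KMMS} for unions of polygons cannot be achieved in the pan-private, shuffle or local model. The exponent of $k$ is $3/2$ in the first two and $3$ in the third, and noisy histograms suffice to attain it. Our bounds still differ by a factor of $2^{O(\sqrt{\log k})}$ and by logarithmic factors, including the dependence on $d$. The hard concepts are unions of many polygons that cross one another, and the lower bound does not apply to a single simple polygon with $k$ edges. We leave open whether that smaller class has a pan-private learner with sample complexity nearly linear in $k$.

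\end{document}
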